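# Chaos, wandering domains and infinitely many attracting cycles in the conformable fractional Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conformable fractional Newton method of order α ∈ (0,1] converges quadratically near simple roots to the right of its terminal. In this paper, we ask whether its failures on polynomials are of the same kind as those of Newton's method. When the powers take their principal values, we prove that this is so exactly when 1/α is an integer. For every other order, there are a real sextic on which the method is robustly chaotic on an open set, a complex sextic on which it has a wandering domain, and a complex polynomial of degree ten on which it has infinitely many attracting cycles. The first two behaviors occur for intervals of real initial estimates. All roots are simple and can be placed in any disc centered on the real axis to the right of the terminal.

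*Keywords:* Nonlinear equations, Conformable derivative, Newton's method, Wandering domains, Attracting cycles, Stability

## 1. Introduction

For a differentiable function f, the conformable derivative of order α ∈ (0,1] with terminal a ∈ ℝ is $(T^a_\alpha f)(x)=(x-a)^{1-\alpha}f'(x)$ (see [2, 3]). Candelario, Cordero, Torregrosa and Vassileva [1] used it to design the TFN method $x_{k+1}=M_f(x_k)$, where

$$M_f(x)=a+V_f(x)^{1/\alpha},\qquad V_f(x)=(x-a)^\alpha-\alpha\frac{f(x)}{(T^a_\alpha f)(x)}. \tag{1}$$

They proved its quadratic convergence and observed that it reaches complex roots from real initial estimates. Here all powers take their principal values, with argument in (−π, π], as in the software used in [1].

The conformable derivative is an ordinary derivative in a new variable [4], and (1) is locally Newton's method in the variable $(x-a)^\alpha$. It is therefore natural to ask whether (1) can fail in ways in which Newton's method cannot. On a polynomial, Newton's method is a rational map, so it obeys the following result.

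**Theorem 1** (Fatou, see [5]; Sullivan [6]). *Every attracting cycle of a rational map of degree at least two attracts a critical point. Such a map has no wandering domain.*

The first assertion justifies the usual stability test for an iterative method, in which one follows the critical orbits [7]. The map (1), however, may be discontinuous. We define its Fatou set as the set of points near which all iterates are defined, holomorphic and form a normal family. A *wandering domain* is a component of this set whose successive images lie in pairwise different components.

We call a nonempty open set O *chaotic* if the orbits starting in O are defined and uniformly bounded, none of them converges, and there are c > 0 and γ > 1 such that

$$|(M_f^k)'(x)|\ge c\gamma^k\quad(k\ge0),\qquad \sup_k|M_f^k(x)-M_f^k(y)|\ge c \tag{2}$$

for all distinct x, y ∈ O. At a discontinuity, the derivative is that of the branch giving the principal value.

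We prove that (1) can have chaotic open sets, wandering domains and infinitely many attracting cycles on polynomials if and only if 1/α is not an integer. Degrees 6, 6 and 10 suffice, respectively, with complex coefficients in the last two cases.

The closest earlier work that we know is by Lahr and Reiter [8], who investigated an attracting 2-cycle of Newton's method for $z^\beta-1$ with non-integer β. Wandering domains are known for Newton maps of transcendental functions (see [9]) and for freely chosen piecewise Möbius maps [10]. For polynomials, attracting cycles are known to obstruct the Weierstrass and Ehrlich–Aberth methods [11, 12].

Our examples adapt three known models: expanding folds [13], contractions with Sturmian itineraries (see [14]), and the periodic islands of piecewise rotations [15]. The work lies in realizing them inside (1) with fixed degree, and in controlling the nonlinear terms that remain. For the latter we need a classical inequality.

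**Theorem 2** (Denjoy–Koksma, see [16]). *Let ω be irrational and $|\omega-b/Q|<Q^{-2}$, with b and Q coprime. If Θ is a real function of bounded variation on ℝ/ℤ, then for every ξ*

$$\Big|\sum_{j=0}^{Q-1}\Theta(\xi+j\omega)-Q\int_0^1\Theta\Big|\le \operatorname{Var}\Theta .$$

Section 2 constructs a return map of (1) with two prescribed branches. Section 3 treats chaos and wandering domains, and Section 4 treats attracting cycles and the integer case. Section 5 contains the conclusions.

## 2. Deduction of the return map

Let t = 1/α. In this section, **t is not an integer**, and D is an open disc centered at a real point larger than a. The scheme commutes with real translations and positive dilations, so we take a = 0 and D centered at 1.

We call x *regular* if it is not a pole of f/f′ and neither x nor $V_f(x)$ lies in (−∞, 0]. Near a regular point, $M_f$ is holomorphic and nonconstant. If x is near a given r ∉ (−∞, 0] and f(x)/f′(x) is small, then x is regular and

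$$M_f(x)=x-\frac{f(x)}{f'(x)}+O\Big(\Big|\frac{f(x)}{f'(x)}\Big|^2\Big). \tag{3}$$

On the other hand, let $V_f(x)=v_0+\zeta$, with $v_0<0$ and ζ small. Then $M_f(x)=q_+(\zeta)$ if Im ζ ≥ 0, and $M_f(x)=q_-(\zeta)$ if Im ζ < 0, where

$$q_\pm(\zeta)=e^{\pm i\pi t}(-v_0-\zeta)^t,\qquad q_+(0)\ne q_-(0). \tag{4}$$

We shall send the orbits of $q_+(0)$ and $q_-(0)$ to two different multiple roots. Then we split each root so that the arriving orbit is sent back to the discontinuity.

### 2.1. Splitting a multiple root

Let $f=(x-r)^mF$, with m ≥ 2, F(r) ≠ 0 and r ∉ (−∞, 0]. By (3), r is a fixed point with multiplier ν = 1 − 1/m. Its *basin* is the open set of points whose orbits are regular and tend to r. There, the Koenigs function $\kappa=\lim\nu^{-j}(M_f^j-r)$ is holomorphic and locally nonconstant, with $\kappa\circ M_f=\nu\kappa$ and κ′(r) = 1 (see [5]).

Let g be monic of degree m, with Newton map $N_g$. Since $N_g(z)=\nu z+O(1)$ at infinity, Koenigs' theorem also gives a meromorphic function Ψ on ℂ∖{0} such that

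$$\Psi(\nu u)=N_g(\Psi(u)),\qquad \Psi(u)=u+O(1)\quad(u\to\infty).$$

We call u ≠ 0 *admissible* if $\Psi(\nu^{-j}u)$ is finite and is not a zero of g′ for every j ≥ 1. This is an open condition, and it holds for all large u.

**Lemma 1.** *Let $f_k(x)=F_k(x)\,\varepsilon_k^m g_k((x-r_k)/\varepsilon_k)$, where $F_k\to F$ and $g_k\to g$ with fixed degrees, $r_k\to r$, and $\nu^{-k}\varepsilon_k\to\sigma\ne0$. Suppose that $x_k\to x_*$, that $x_*$ is in the basin of r, and that $u=\kappa(x_*)/\sigma$ is admissible. Then, for large k, the points $M_{f_k}^j(x_k)$, 0 ≤ j < k, are regular, and*

$$\frac{M_{f_k}^k(x_k)-r_k}{\varepsilon_k}\longrightarrow\Psi(u).$$

*Proof.* Let $y_j=M_{f_k}^j(x_k)-r_k$. When $|y|$ and $|\varepsilon_k/y|$ are small,

$$(f_k'/f_k)(r_k+y)=\frac my\big(1+O(|y|+|\varepsilon_k/y|)\big).$$

By (3), the point $r_k+y$ is then regular, and

$$M_{f_k}(r_k+y)-r_k=\nu y\big(1+O(|y|+|\varepsilon_k/y|)\big). \tag{5}$$

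Fix a large l, and let k be large in terms of l. The constants below depend on neither. Since $\kappa(x_*)\neq0$, the orbit of $x_*$ contains no root of f. Hence the first l iterates converge to those of $x_*$, and $y_l=\nu^l\kappa(x_*)(1+O(\nu^l))$.

Let l ≤ j ≤ k − l. As long as $|y_j|$ is within a factor 2 of $\nu^j|\kappa(x_*)|$, formula (5) applies with relative error $O(\nu^j+\nu^{k-j})$. These errors add up to $O(\nu^l)$. By induction, $y_j=\nu^j\kappa(x_*)(1+O(\nu^l))$ throughout this range. As $\Psi^{-1}(z)=z+O(1)$ near infinity,

$$y_{k-l}/\varepsilon_k=\Psi(\nu^{-l}u'),\qquad u'=u+O(\nu^l).$$

By (3), the maps $z\mapsto(M_{f_k}(r_k+\varepsilon_kz)-r_k)/\varepsilon_k$ converge to $N_g$ uniformly on compact subsets of {g′ ≠ 0}, and the points involved are regular. Since u′ stays in a closed disc of admissible points, the last l steps give $y_k/\varepsilon_k=\Psi(u')+o(1)$. Now let k → ∞, and then l → ∞. □

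**Lemma 2.** *Let m ≥ 3. There are arbitrarily small δ > 0 for which $f_0(x)=((x-1)^2+\delta^2)^m$ has a point p ∈ (1, 1+δ) with the following properties.*

*(a) $v_0=V_{f_0}(p)<0$ and $V_{f_0}'(p)\ne0$.*

*(b) The roots can be labelled $r_+$ and $r_-=\bar r_+$ so that $q_\pm(0)$ is in the basin of $r_\pm$.*

*(c) The corresponding Koenigs functions $\kappa_\pm$ and their derivatives do not vanish at $q_\pm(0)$.*

*Proof.* First consider $(x-1)^{2m}$, and denote its functions by V, M and κ. With β = α/(2m),

$$V(x)=(1-\beta)x^\alpha+\beta x^{\alpha-1}.$$

We have M(x) > x on (0,1). On (1,∞), the weighted arithmetic–geometric mean inequality gives $x^{1-1/(2m)}\le M(x)<x$. So (0,∞) lies in the basin of 1. The only positive critical point of M is its minimum point $x_c=(1-\alpha)/(2m-\alpha)<1$. Thus M maps (0,∞) into $(x_c,\infty)$, where κ is real and κ′ ≠ 0.

Write $e^{i\pi t}=e^{i\vartheta}$ with 0 < |ϑ| < π. As s increases from 0 to ∞, the argument of $V(se^{i\vartheta})$ moves monotonically from (α−1)ϑ to αϑ. Hence the ray is regular, and this argument vanishes at some $s_0$.

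For $s\ge s_0$, the argument of $M(se^{i\vartheta})$ lies between 0 and ϑ. Therefore $\operatorname{Im}V(M(se^{i\vartheta}))$ is real analytic near $[s_0,\infty)$. It is not identically zero, because the argument of $V(M(se^{i\vartheta}))$ tends to αϑ. So, for $s\ne s_0$ close to $s_0$, the point $M^2(se^{i\vartheta})$ is nonreal and close to $M^2(s_0e^{i\vartheta})\in(x_c,\infty)$. For such an s, the point $q=se^{i\vartheta}$ is in the basin of 1, and κ(q) is not real.

Apply Lemma 1 with multiplicity 2m, $g=(z^2+1)^m$ and $\delta=\varepsilon_k>0$. Choose σ > 0 so small that u = κ(q)/σ is admissible and Ψ(u) is not real. The map

$$N_g(z)=\Big(1-\frac1{2m}\Big)z-\frac1{2mz}$$

preserves the upper and lower half-planes and has attracting fixed points ±i. By Schwarz's lemma, the orbit of Ψ(u) tends to one of them. The rescaled maps of Lemma 1 converge to $N_g$, so they contract small discs about their fixed points ±i. Hence, for large k, q is in the basin of a root $r_+$ of $f_0$. By symmetry, $\bar q$ is in the basin of $\bar r_+$.

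Finally, $V_{f_0}(x)\to-\infty$ as x ↓ 1, and $V_{f_0}(1+\delta)>0$. So $V_{f_0}(p)=-s^\alpha$ for some p ∈ (1, 1+δ), and then $q_+(0)=q$. The zeros of $V_{f_0}'$, $\kappa_\pm$ and $\kappa'_\pm$ are isolated, so a small real change of p gives the nonvanishing conditions. □

### 2.2. Prescribing the two branches

Let $\mathcal P_n$ be the space of complex polynomials of degree at most n. We denote by $j^n$ the Taylor polynomial of order n at 0, and by $\bar P$ the polynomial whose coefficients are conjugate to those of P.

**Theorem 3.** *Let n ≥ 1 and $P_\pm\in\mathcal P_n$, with $P_\pm(0)=0$. There are p > 0, $v_0<0$, ρ > 0, an integer L, a disc X centered at p, and a holomorphic family of polynomials f of degree 2n + 4, indexed by $(v,U_+,U_-)\in\mathbb C\times\mathcal P_n^2$ near $(0,P_+,P_-)$, with the following properties.*

*(a) The roots of f are simple and lie in D.*

*(b) The function $\chi=V_f-v_0$ is univalent on X, its image contains {|ζ| ≤ ρ}, and χ(p) = v. The images of {|ζ| ≤ ρ} under $\chi^{-1}$, $q_+$ and $q_-$ are pairwise disjoint.*

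*(c) For |ζ| ≤ ρ, the points $M_f^j(q_\pm(\zeta))$ are regular for 0 ≤ j ≤ L − 2 and lie in X for j = L − 1. The maps $G_\pm=\chi\circ M_f^{L-1}\circ q_\pm$ are holomorphic in ζ and the parameters, and $j^nG_\pm=U_\pm$.*

*(d) If $P_-=\bar P_+$, $U_-=\bar U_+$ and v is real, then f is real.*

*Proof.* Let m = n + 2 and ν = 1 − 1/m. Take $f_0,p,v_0,r_\pm$ from Lemma 2, with $r_\pm\in D$.

*The family.* Let $g=z^m+1$. Then $N_g(z)=\nu z-z^{1-m}/m$ is an increasing diffeomorphism from (0,∞) onto ℝ, with $N_g(z)<\nu z$. So 0 has a positive backward orbit tending to infinity. This gives an admissible $u_0>0$ such that $\Psi(u_0)=0$ and $\Psi'(u_0)\ne0$.

For a large integer k and parameters τ ∈ ℂ, $\sigma_\pm\ne0$ and $B_\pm\in\mathcal P_n$, define

$$\varepsilon_\pm=\nu^k\sigma_\pm,\qquad g_\pm(z)=z^m+1+\varepsilon_\pm\int_0^zB_\pm,\qquad f(x)=\prod_\pm\varepsilon_\pm^m\,g_\pm\Big(\frac{x-r_\pm-\tau}{\varepsilon_\pm}\Big).$$

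We keep τ small and the other parameters in a compact set. As k → ∞, f tends to $f_\tau(x)=f_0(x-\tau)$, and (a) holds for large k.

*Arrival at the roots.* For small τ and ζ, the point $q_\pm(\zeta)$ is in the basin of the root $r_\pm+\tau$ of $f_\tau$. Its Koenigs value $K_\pm(\tau,\zeta)$ is holomorphic. Let $\sigma_\pm$ be near $\sigma_\pm^0=K_\pm(0,0)/u_0$. Lemma 1 applies along every convergent sequence of parameters. Hence, uniformly on compact sets,

$$Y_\pm(\zeta):=\frac{M_f^k(q_\pm(\zeta))-r_\pm-\tau}{\varepsilon_\pm}\longrightarrow Y^\infty_\pm(\zeta):=\Psi\Big(\frac{K_\pm(\tau,\zeta)}{\sigma_\pm}\Big). \tag{6}$$

At τ = ζ = 0 and $\sigma_\pm=\sigma_\pm^0$, the limit vanishes. Its derivatives in ζ and in $\sigma_\pm$ do not, by Lemma 2(c).

*Return to p.* At $x=r_\pm+\tau+\varepsilon_\pm z$, the factor containing $g_\pm$ contributes

$$\frac{B_\pm(z)+mz^{n+1}/\varepsilon_\pm}{g_\pm(z)}$$

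to f′/f. The large term has order n + 1 in z. Consequently, as a function of z,

$$j^n(f'/f)\longrightarrow B_\pm(z)+\frac{m}{r_\pm-r_\mp}.$$

Write $M_f(x)=S(x,f'(x)/f(x))$, where $S(x,w)=(x^\alpha-\alpha x^{\alpha-1}/w)^t$. At $x=r_\pm$ and $w=w_\pm:=\alpha r_\pm^{\alpha-1}/(r_\pm^\alpha-p^\alpha)$, the base of this power is $p^\alpha>0$. So S is holomorphic there, S = p, and $\partial_wS\ne0$. Thus

$$\Gamma_\pm(\tau,b)=V_{f_\tau}\Big(S\Big(r_\pm+\tau,\;b+\frac m{r_\pm-r_\mp}\Big)\Big)-v_0$$

has, for τ = 0, a simple zero at $b_\pm=w_\pm-m/(r_\pm-r_\mp)$. For $B_\pm(0)$ near $b_\pm$, the point $r_\pm+\tau$ is regular, and the germs $E_\pm(z)=\chi(M_f(r_\pm+\tau+\varepsilon_\pm z))$ satisfy

$$j^nE_\pm\longrightarrow j^n\,\Gamma_\pm(\tau,B_\pm(\cdot)). \tag{7}$$

*Choice of the parameters.* Consider the holomorphic map, between spaces of equal dimension,

$$\Phi_k(\tau,\sigma_\pm,B_\pm)=\Big(\chi(p),\;Y_\pm(0),\;j^n\big[E_\pm\circ(Y_\pm-Y_\pm(0))\big]\Big).$$

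By (6) and (7), it converges uniformly to a map Φ near the point

$$\tau=0,\qquad\sigma_\pm=\sigma^0_\pm,\qquad B_\pm=j^n\big[\Gamma_\pm(0,\cdot)^{-1}\circ P_\pm\circ(Y^\infty_\pm)^{-1}\big]. \tag{8}$$

The value of Φ there is $(0,0,0,P_+,P_-)$, and its Jacobian is block triangular. The first diagonal block is

$$\partial_\tau V_{f_\tau}(p)\big|_{\tau=0}=\frac{\alpha p^{\alpha-1}}{2m}\Big(1-\frac{\delta^2}{(p-1)^2}\Big)\ne0.$$

The blocks $\partial Y_\pm^\infty(0)/\partial\sigma_\pm$ are nonzero. The blocks in $B_\pm$ are invertible, because $B_\pm$ is composed on both sides with invertible germs.

Therefore, for large k, $\Phi_k$ is biholomorphic on a small ball about (8), and its image contains a neighborhood of $(0,0,0,P_+,P_-)$. Fix such a k, put L = k + 2, and use the parameters $\Phi_k^{-1}(v,0,0,U_+,U_-)$. Then χ(p) = v, $Y_\pm(0)=0$, and $G_\pm=E_\pm\circ Y_\pm$ has Taylor polynomial $U_\pm$. Since χ′(p) ≠ 0, and p, $q_+(0)$, $q_-(0)$ are distinct, (b) and (c) hold after shrinking the neighborhoods.

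The involution $(\tau,\sigma_\pm,B_\pm)\mapsto(\bar\tau,\bar\sigma_\mp,\bar B_\mp)$ replaces f by $\bar f$. It acts on the values of $\Phi_k$ by conjugation and exchange of the signs. Under the hypotheses of (d), it fixes both (8) and the chosen value. Injectivity gives $f=\bar f$. □

By (4), the return map $G=\chi\circ M_f^L\circ\chi^{-1}$ equals $G_+$ for Im ζ ≥ 0 and $G_-$ for Im ζ < 0.

When n = 1, we take $U_\pm=\lambda_\pm\zeta+h\mu_\pm$, with $\lambda_\pm$ near $P_\pm'(0)$, $\mu_\pm$ bounded and h > 0 small. In the coordinate χ/h, the branches become

$$G_\pm(\zeta)=\lambda_\pm\zeta+\mu_\pm+O(h). \tag{9}$$

This estimate is uniform on bounded sets, and it can be differentiated by Cauchy's inequalities. The next section uses (9) twice.

## 3. Analysis of non-convergence

**Theorem 4.** *Let a ∈ ℝ and α ∈ (0,1), with 1/α not an integer, and let D be an open disc centered at a real point larger than a. There is a real polynomial f of degree 6, with simple roots in D, such that $M_f$ has a chaotic open set containing a real point p > a. This set remains chaotic under all sufficiently small changes of a, α and the coefficients of f.*

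*Proof.* Apply Theorem 3 with $P_\pm=\pm\frac65i\zeta$, v = 0, and $\lambda_\pm=\pm\frac65i$, $\mu_\pm=1$ in (9). By (d), f is real. Let

$$K=[-\tfrac65,\tfrac65]\times[-\tfrac32,\tfrac32]\subset\mathbb C.$$

The maps $1+\frac65i\zeta$ and $1-\frac65i\zeta$ send the closed upper and lower halves of K, respectively, onto $[-\frac45,1]\times[-\frac{36}{25},\frac{36}{25}]$. Fix h so small that $G_\pm$ send these halves into the interior of K, and $|G'_\pm\mp\frac65i|<\frac1{10}$ on K. Then G(K) ⊂ K and, by convexity,

$$|G_\pm(\zeta)-G_\pm(\zeta')|\ge\tfrac{11}{10}|\zeta-\zeta'|\qquad(\zeta,\zeta'\in K). \tag{10}$$

The corresponding orbits of $M_f$ are uniformly bounded, and by Theorem 3(b) they do not converge. Their derivatives grow exponentially by (10), since the derivatives at the intermediate steps are bounded above and away from zero.

Two different points of K cannot use the same branch at every step, by (10) and the boundedness of K. When they use different branches, their next iterates under $M_f$ lie in the disjoint compact images of $q_+$ and $q_-$. This proves (2) on a small disc about p.

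Finally, keep $v_0$, L and h fixed. The maps χ and $G_\pm$ depend continuously on (f, a, α), since the intermediate points are regular. The conditions imposed on them are open, which proves the last assertion. □

In particular, the convergence plane of f, in the variables $(x_0,\alpha)$ used in [1], contains an open rectangle of chaotic orbits.

**Theorem 5.** *Under the hypotheses of Theorem 4, there is a complex polynomial f of degree 6, with simple roots in D, such that $M_f$ has a wandering domain containing a real point p > a. The orbit of p is bounded, and its limit set is a Cantor set.*

*Proof.* Apply Theorem 3 with $P_\pm=\zeta/100$. Fix a small $\psi_0>0$. For |s| ≤ 2 and $|\psi|\le\psi_0$, take v = ihs and

$$G_\pm(\zeta)=\frac{e^{i\psi}}{100}\zeta+i(s\mp1)+O(h)$$

in (9). The point p has rescaled coordinate $is$. Let Δ = {|ζ| ≤ 4}, and let ‖·‖ be the maximum modulus on Δ. For small h,

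$$\|G_\pm'\|\le\tfrac1{50},\qquad G_\pm(\Delta)\subset\Delta_\pm:=\{|\zeta-i(s\mp1)|\le\tfrac1{20}\}\subset\Delta.$$

Moreover, $G''_\pm/G'_\pm=O(h)$. Summing a geometric series shows that log H′ varies by O(h) on Δ for every composition H of the two branches. Thus, uniformly in the length of H,

$$H(\zeta')-H(\zeta)=H'(\zeta'')(\zeta'-\zeta)(1+O(h))\qquad(\zeta,\zeta',\zeta''\in\Delta). \tag{11}$$

*A formal orbit.* Let ω = (√5 − 1)/2, let $\mathcal R(\xi)=\xi+\omega \bmod 1$ on [0,1), and put $\xi_0=1-\omega$. Define σ(ξ) = + for $\xi\ge\xi_0$, and σ(ξ) = − otherwise. Set

$$H_{\xi,j}=G_{\sigma(\mathcal R^{-1}\xi)}\circ\cdots\circ G_{\sigma(\mathcal R^{-j}\xi)},\qquad \varphi(\xi)=\lim_{j\to\infty}H_{\xi,j}(0).$$

Then $\varphi(\mathcal R\xi)=G_{\sigma(\xi)}(\varphi(\xi))$. Also, φ(ξ) lies in $\Delta_+$ for ξ < ω, and in $\Delta_-$ for ξ ≥ ω.

For ξ < ξ′, let j ≥ 0 be the first index with $\mathcal R^j\omega\in(\xi,\xi']$. The map $\mathcal R^{-1}$ is discontinuous only at ω, so ξ and ξ′ share exactly their first j backward symbols. Hence

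$$\varphi(\xi')-\varphi(\xi)=H_{\xi,j}(\zeta')-H_{\xi,j}(\zeta),\qquad \zeta\in\Delta_+,\ \zeta'\in\Delta_-, \tag{12}$$

and $|\zeta'-\zeta-2i|\le1/10$. It follows that φ is injective and right-continuous. Disjoint intervals have different indices j, so $\operatorname{Var}\varphi\le3\sum_{j\ge0}50^{-j}$. Consequently,

$$\Theta(\xi):=\arg G'_{\sigma(\xi)}(\varphi(\xi))=\psi+O(h)$$

has variation O(h) on the circle.

*Choice of s and ψ.* The quantities $\operatorname{Im}\varphi(\xi_0)$ and $\int_0^1\Theta$ are continuous in (s, ψ). The first has the sign of s at s = ±2. For small h, the second has the sign of ψ at $\psi=\pm\psi_0$. By the Poincaré–Miranda theorem they have a common zero, which we fix. Then Θ = O(h).

Let $\xi\ne\xi_0$, and let j = j(ξ) be the index in (12) for the pair formed by ξ and $\xi_0$. Since $\mathcal R\xi_0=0$ and $\mathcal R^2\xi_0=\omega$, the number j + 2 is a one-sided closest return time of the rotation. For the golden mean, these times are Fibonacci numbers, so Theorem 2 applies to them. Removing two terms from the sum gives

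$$\arg H'_{\xi,j}\big(\varphi(\mathcal R^{-j}\xi_0)\big)=\sum_{l=1}^j\Theta(\mathcal R^{-l}\xi_0)=O(h).$$

Together with (11), (12) and $\operatorname{Im}\varphi(\xi_0)=0$, this yields, for small h,

$$\sigma(\xi)\operatorname{Im}\varphi(\xi)\ge\|H'_{\xi,j(\xi)}\|>0\qquad(\xi\ne\xi_0). \tag{13}$$

*A disc that is never cut.* Fix k ≥ 0, and let $H=H_{\mathcal R^k\omega,k}$. The forward orbit of ω avoids 0 and $\xi_0$. So we can choose ξ < ω such that $\mathcal R^k\xi\ne\xi_0$ and $\sigma(\mathcal R^l\xi)=\sigma(\mathcal R^l\omega)$ for 0 ≤ l ≤ k.

The points $\mathcal R^k\xi$ and $\mathcal R^k\omega$ differ in their (k+1)-th backward symbol. Hence one of them has index j ≤ k, and for that point the lower bound in (13) is at least ‖H′‖. Both points have the same sign σ. Therefore the midpoint w of H(φ(ξ)) and H(φ(ω)) satisfies

$$\sigma(\mathcal R^k\omega)\operatorname{Im}w\ge\tfrac12\|H'\|.$$

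The midpoint of $\varphi(\xi)\in\Delta_+$ and $\varphi(\omega)\in\Delta_-$ is within 1/20 of $is$. By (11),

$$|H(\zeta)-w|\le\big(\tfrac3{20}+O(h)\big)\|H'\|\qquad\text{on }\Delta_0=\{|\zeta-is|<\tfrac1{10}\}.$$

So $H(\Delta_0)$ lies in the open half-plane of sign $\sigma(\mathcal R^k\omega)$. By induction, $G^k=H_{\mathcal R^k\omega,k}$ on $\Delta_0$ for every k. Thus all iterates of $M_f$ are holomorphic and uniformly bounded on a neighborhood of p, and the diameters of its images tend to zero.

*The domain wanders.* Suppose that $M_f^j(p)$ and $M_f^{j+l}(p)$, with l ≥ 1, lie in one Fatou component. By the identity theorem, all limit functions on that component are constant. Hence $M_f^{k+l}(p)-M_f^k(p)\to0$, and the same holds with lL in place of l.

However, $\sigma(\mathcal R^k\omega)\ne\sigma(\mathcal R^{k+l}\omega)$ for infinitely many k. For these k, the points $M_f^{kL+1}(p)$ and $M_f^{(k+l)L+1}(p)$ lie in the disjoint compact images of $q_+$ and $q_-$. This is a contradiction.

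Finally, the closures of $\varphi([0,\xi_0))$ and $\varphi([\xi_0,1))$ are perfect, since φ is injective and right-continuous. For each j they are covered by $2^j$ sets of diameter at most $8\cdot50^{-j}$, so they are Cantor sets. The orbit of ω is dense, so the limit set of p is the union of their finitely many conformal images along one return. It is therefore a Cantor set. □

The next section counts attracting cycles.

## 4. Stability

With a = 0, differentiation of (1) gives

$$V_f'(x)=\alpha x^{\alpha-2}\,\frac{f(x)\,\big(xf''(x)+(1-\alpha)f'(x)\big)}{f'(x)^2}. \tag{14}$$

Accordingly, we call the zeros of $(x-a)f''+(1-\alpha)f'$ the *free critical points*. A polynomial of degree d ≥ 2 has at most d − 1 of them.

**Theorem 6.** *Under the hypotheses of Theorem 4, there is a complex polynomial f of degree 10, with simple roots in D, such that $M_f$ has infinitely many attracting cycles consisting of regular points. At most nine of them attract a free critical point.*

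*Proof.* Let $\theta=\sum_{j\ge1}3^{-j!}$ and $\lambda=e^{2\pi i\theta}$. Apply Theorem 3 with n = 3, v = 0 and

$$U_+=P_+=\bar\lambda(\zeta+\zeta^2),\qquad U_-=P_-=\bar\lambda(\zeta-\zeta^2+2\zeta^3).$$

The coordinate Z = −1/ζ preserves both half-planes. In it, the branches are

$$Z\longmapsto\lambda\big(Z\pm1\pm Z^{-1}+O(Z^{-2})\big). \tag{15}$$

Let b/Q be a sufficiently late partial sum of θ, in lowest terms. Then Q is odd, and η = 2π(θ − b/Q) satisfies $0<\eta<Q^{-4}$. Define

$$R=\frac1{Q\eta\sin(\pi/2Q)},\qquad u_k=\exp\Big(\frac{2\pi ikb}{Q}+\frac{i\pi}{2Q}\Big),\qquad s_k=\operatorname{sign}\operatorname{Im}u_k.$$

Here R is comparable to 1/η, and all constants below are independent of Q.

For 0 ≤ k < Q, the numbers $s_ku_k$ run through $e^{i\pi(j+1/2)/Q}$, 0 ≤ j < Q, with $s_k=(-1)^j$. Two geometric sums give

$$\sum_{k=0}^{Q-1}s_k\bar u_k=\frac{-i}{\sin(\pi/2Q)}=-iQ\eta R,\qquad\sum_{k=0}^{Q-1}s_k\bar u_k^2=\frac1{\cos(\pi/Q)}. \tag{16}$$

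Apply the branches (15) with signs $s_0,\dots,s_{Q-1}$, and write the successive points as $Z_k=u_kW_k$. Then

$$W_{k+1}=e^{i\eta}\Big(W_k+s_k\bar u_k+\frac{s_k\bar u_k^2}{W_k}+O(W_k^{-2})\Big). \tag{17}$$

By (16), the composition of the Q affine parts is

$$A(W)=e^{iQ\eta}W-iQ\eta R+O(Q^2\eta),$$

where the error does not depend on W. Its fixed point is $W_*=R+O(Q)$.

Let $|W_0-W_*|\le Q$. Each step of (17) has size O(1) while $|W_k-R|\le R/2$. Hence $W_k=R+O(Q)$ for k ≤ Q, and $|\arg W_k|<\pi/(2Q)$. So $Z_k$ lies in the open half-plane of sign $s_k$, and these points form a true orbit of G.

Furthermore, $W_Q=A(W_0)+O(Q\eta)$, while $|A(W_0)-W_0|\ge Q^2\eta/2$ on the circle $|W_0-W_*|=Q$. By Rouché's theorem, $W_Q=W_0$ at some point inside this circle. Since $u_Q=u_0$, we obtain a cycle of G. Its Q points have different arguments.

Differentiating (17) along the cycle,

$$\frac{dW_{k+1}}{dW_k}=e^{i\eta}\Big(1-\frac{s_k\bar u_k^2}{R^2}+O\Big(\frac Q{R^3}\Big)\Big).$$

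By (16), the multiplier Λ satisfies, for large Q,

$$\log|\Lambda|=-\frac1{R^2}\Big(\frac1{\cos(\pi/Q)}+O\Big(\frac{Q^2}R\Big)\Big)<0.$$

The polynomial f does not depend on Q. Thus $M_f$ has attracting cycles of arbitrarily large period. Each of the at most nine free critical points is attracted by at most one cycle. □

The remaining orders are governed by the classical theory.

**Proposition 1.** *Let 1/α be an integer, and let f be a polynomial of degree d with at least two distinct roots. Then $M_f$ is rational and has neither wandering domains nor chaotic open sets. Every attracting cycle other than a root attracts a free critical point, so there are at most d − 1 such cycles.*

*Proof.* With a = 0, we have $M_f(x)=x(1-\alpha f/(xf'))^t$. The roots are attracting fixed points and infinity is a repelling one, so the degree is at least two.

By (14), a critical point that is neither a root nor free is mapped to infinity or, when t ≥ 2, to 0. When t ≥ 2, the point 0 is a root of f or a pole of $M_f$. So no such critical point is attracted by an attracting cycle other than a root, and Theorem 1 gives the assertions on cycles and wandering domains. Finally, uniformly bounded holomorphic iterates are locally equicontinuous, which excludes (2). □

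## 5. Concluding remarks

With principal powers, the conclusions of the theorems of Fatou and Sullivan hold for the TFN method on all polynomials exactly when α = 1, 1/2, 1/3, …. For every other order, the free critical orbits can miss infinitely many attracting cycles, and an interval of real initial estimates can fail to converge without approaching any cycle.

The terminal may be arbitrarily far from the roots. For instance, Theorems 4–6 apply to a = −10, the value used in [1], with all roots in the unit disc. The polynomials depend on a, α and D, and the sets constructed may be very small, so there is no conflict with the convergence percentages reported in [1]. We do not claim that the degrees 6 and 10 are minimal, and we have not obtained real coefficients in Theorems 5 and 6.
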